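# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR PREWHITENED CONDITIONAL QUANTILE ESTIMATORS, WITH A CORRECTED HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Su and Ullah (2008) state that their prewhitened local linear quantile estimator is asymptotically normal and unbiased for strongly mixing data. We give a short, self-contained proof at an interior point. It counts the residuals whose signs are changed by the pilot estimator, and needs no uniform Bahadur representation, chaining or exponential inequality. We keep their assumptions and add one: either the kernel obeys a mild variation condition, as all their Lipschitz kernels do, or the data are absolutely regular with coefficients $O(j^{-2})$. Some addition is unavoidable, because we show by a counterexample that the theorem as printed is false.

*Key words and phrases:* Bias reduction, convexity, decoupling, local linear quantile regression, prewhitening, strong mixing.

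## 1. Introduction

Local polynomial fitting is a standard way to estimate a conditional quantile without a parametric model; see Chaudhuri (1991) and Yu and Jones (1998). Su and Ullah (2008), hereafter SU, proposed removing the leading bias of the local linear fit by dividing the responses by an oversmoothed pilot estimate and fitting again. Their main result, Theorem 2.2, asserts that the new estimator is asymptotically normal with mean zero and the usual variance. Hengartner, Matzner-Løber, Rouvière and Burr (2009) study a parallel construction for conditional means with independent data.

The proof in SU, the only one known to us, controls the pilot uniformly. It uses a uniform Bahadur representation, obtained by adding chaining to the argument of Lu, Hui and Zhao (2001). It also uses a uniform rate for kernel averages, following Masry (1996), and stochastic equicontinuity of the second-stage score. These steps are sketched or referred elsewhere. Kong, Linton and Xia (2010) prove a uniform representation in detail, but for Lipschitz kernels and with a mixing rate tied to the bandwidth and the dimension.

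In this paper we avoid all of these steps. A quantile score depends on the residuals only through their signs. With bandwidth $h$ in dimension $d$, it is therefore enough to show that the pilot changes $o_P(\sqrt{nh^d})$ signs, and second moments suffice for that.

The theorem cannot be proved exactly as printed. SU impose no smoothness on the kernel, and we construct a rapidly oscillating kernel and a process that satisfy their assumptions but violate their conclusion. We therefore add Assumption A4 below. It holds for every kernel SU allow when the data are independent, or absolutely regular at rate $j^{-2}$. It also holds for every process SU allow when the kernel is Lipschitz, as the argument they cite from Masry (1996) requires. Their conditions on the strong mixing rate, the smoothness of the model and the bandwidths are not strengthened, and $d$ is arbitrary.

The proof combines three known ideas. First, convexity lets us evaluate each score at only finitely many points, in the spirit of Pollard (1991), Hjort and Pollard (1993) and Koenker and Zhao (1996). Second, we separate an observation from the pilot by discarding its time block and the two adjacent blocks. Semenova, Goldman, Chernozhukov and Taddy (2023) use this device to define cross-fitted estimators, whereas here it occurs only in the proof. Third, decoupling over $M$ cells costs only $\sqrt M$ times the strong mixing coefficient, as in Bradley (1983). The observation that the pilot bias cancels is due to SU.

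Section 2 describes the estimator and states the results. Section 3.1 contains the whole proof of asymptotic normality, and Section 3.2 gives the counterexample.

## 2. The Nonparametric Prewhitening Estimation

### 2.1. The estimator

We observe $\xi_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ for $1\le t\le n$. Fix $\tau\in(0,1)$. Let $q(z)$ be the $\tau$-th quantile of $Y_t$ given $X_t=z$, with gradient $\dot q$ and Hessian $\ddot q$. Write $f_X$ for the density of $X_t$ and $f(y|z)$ for the conditional density of $Y_t$. The point $x$ is interior to the support of $X_t$, as the variance formula of SU presupposes. As in SU, the responses are positive, so $q(x)>0$.

Put $\psi(y)=\tau-1(y\le0)$ and $\rho(y)=y\psi(y)$. The pilot $q^+(z)$ is the intercept $b_0$ of a minimizer of

$$\sum_{t=1}^n\rho\big(Y_t-b_0-b_1'(X_t-z)\big)K\Big(\frac{X_t-z}{h_0}\Big).\tag{2.1}$$

The prewhitened estimator $\widehat q(x)$ is the intercept of a minimizer of

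$$\sum_{t=1}^n\rho\big(Y_t^+-b_0-b_1'(X_t-x)\big)K\Big(\frac{X_t-x}{h}\Big),\qquad Y_t^+=\frac{Y_tq^+(x)}{q^+(X_t)}.\tag{2.2}$$

Any measurable choice of minimizers is allowed, and $Y_t^+$ may be given any value if its denominator vanishes.

### 2.2. Asymptotic theory

Assumptions A1–A3 are those of SU.

**(A1)** (i) The process $\{\xi_t\}$ is strictly stationary, and its strong mixing coefficients obey $\sum_jj^a\alpha(j)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$ and $a>\delta/(2+\delta)$.

(ii) The support of $X_t$ is bounded, and $f_X$ is continuous and positive there.

(iii) On this support, $f(y|z)$ is continuous for $y$ near $q(x)$, and $f(q(z)|z)>0$.

(iv) The pairs $(X_1,X_{1+j})$, $j\ge1$, have densities with a common bound.

(v) The function $q$ is twice continuously differentiable.

(vi) Each of $f_X$, $f(\cdot|\cdot)$, $q$ and $\ddot q$ is Lipschitz.

**(A2)** $K$ is a bounded, compactly supported probability density on $\mathbb R^d$ with mean zero and nonsingular covariance matrix $\mu_2$.

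**(A3)** $(h/h_0)^d\log n\to0$, $nh^dh_0^6\to0$ and $nh^d\to\infty$.

For the added assumption, let $\omega_\varepsilon(u)=\sup_{\|v-u\|<\varepsilon}|K(v)-K(u)|$. Let $\beta(j)$ be the absolute regularity coefficient. This is the total variation distance between the joint law of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge j}$ and the product of their laws.

**(A4)** Either (a) $\int\omega_\varepsilon(u)\,du=O(\varepsilon)$ as $\varepsilon\downarrow0$, or (b) $\beta(j)=O(j^{-2})$.

Condition (a) holds for Lipschitz kernels, for uniform kernels on balls, and for products of univariate kernels of bounded variation. It is a form of the variation condition of Denker and Keller (1986). A similar alternative between regular kernels and absolutely regular data is familiar for $U$-statistics; compare Yoshihara (1976) with Dehling and Wendler (2010).

**Theorem 2.1.** *Under Assumptions* A1–A4,

$$\sqrt{nh^d}\,\big(\widehat q(x)-q(x)\big)\xrightarrow{d}\mathcal N\left(0,\frac{\tau(1-\tau)\int K^2(u)\,du}{f(q(x)|x)^2f_X(x)}\right).$$

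*This remains true when the factor $\log n$ is deleted from* A3.

The next theorem shows that A4 cannot simply be omitted.

**Theorem 2.2.** *Let $d=1$, $\tau=1/2$, $x=0$, $h=n^{-1/2}$ and $h_0=n^{-1/4}$. There are a symmetric kernel and a process, with $X_t$ uniform on $[-1/2,1/2]$ and $1\le Y_t\le3$, such that* A1–A3 *hold and $\sqrt{nh}\,(\widehat q(0)-q(0))\to-\infty$ in probability along a subsequence.*

**Remark 1.** The example is artificial and casts no doubt on the estimator in practice. It is related in spirit to the examples of Aaronson et al. (1996), where a discontinuous kernel defeats the ergodic theorem for $U$-statistics. We do not claim that A4 is the weakest possible repair.

## 3. Proof of Theorems in Section 2

We write $\|\cdot\|$ for the $\ell_1$ norm, $\|\cdot\|_\infty$ for the maximum norm, and $C$ for constants that may change from line to line. The sample size is always large. Set

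$$N=nh^d,\quad N_0=nh_0^d,\quad H=\sqrt N,\quad \bar u=(1,u')',$$

$$f_0=f(q(x)|x)f_X(x),\qquad A=f_0\int\bar u\bar u'K(u)\,du=f_0\,\mathrm{diag}(1,\mu_2).$$

Let $K$ vanish for $\|u\|>c_K$. Let $W$ and $W_0$ be the closed balls about $x$ with radii $c_Kh$ and $2c_Kh_0$.

By A3, even without the logarithm, there are integers $k=k_n$ with

$$H/k\to0,\qquad k^2/N_0\to0,\qquad kh_0^3\to0.\tag{3.1}$$

Since $\alpha$ is nonincreasing, A1(i) gives $\alpha(j)\le Cj^{-\kappa}$ with $\kappa=(a+1)(2+\delta)/\delta>2$.

Besides Lindeberg's theorem, we use two classical inequalities. Variables bounded by one that depend on $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge j}$, respectively, have covariance at most $4\alpha(j)$ in modulus, or $16\alpha(j)$ if they are complex (Ibragimov (1962)). Khinchin's inequality states that $(\sum a_j^2)^{1/2}\le\sqrt3\,E|\sum\zeta_ja_j|$ for real $a_j$ and independent fair signs $\zeta_j$.

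### 3.1. Asymptotic normality

The first lemma is of a standard type; see El Machkouri (2011) for density estimators. We prove it with Bernstein's blocks.

**Lemma 3.1.** *Assume* A1–A3. *Let $b$ be $h$ or $h_0$, and let $g=g_n$ satisfy $|g(z,y)|\le C1(\|z-x\|\le Cb)$.*

(i) *Uniformly in $g$ and in finite sets $I$ of integers, $\mathrm{Var}\sum_{t\in I}g(\xi_t)=|I|\{\mathrm{Var}\,g(\xi_1)+o(b^d)\}$.*

(ii) *If $b=h$, $Eg(\xi_1)=0$ and $h^{-d}Eg^2(\xi_1)\to\sigma^2>0$, then $H^{-1}\sum_{t=1}^ng(\xi_t)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

**Proof.** By A1(iv) and mixing, the covariance at lag $j\ge1$ is at most $C\min(b^{2d},j^{-\kappa})$ in modulus. These bounds sum to $O(b^{2d-2d/\kappa})=o(b^d)$, which proves (i).

For (ii), fix $1/(1+\kappa)<a_1<a_2<1/3$. Take $J\sim n/p$ blocks of length $p=\lfloor n^{a_2}\rfloor$, separated by gaps of length $l=\lfloor n^{a_1}\rfloor$. By (i), the $o(n)$ omitted terms sum to $o_P(H)$. Making the blocks independent changes the characteristic function by at most $16J\alpha(l)\to0$. A block sum $U$ satisfies $JEU^2/N\to\sigma^2$, again by (i).

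It remains to check Lindeberg's condition. Let $\nu$ count the indices in the block with $\|X_t-x\|\le Ch$, so that $|U|\le C\nu\le Cp$. The event $|U|>\varepsilon H$ forces $\nu\ge2$, and it is empty unless $\varepsilon H\le Cp$. When $\varepsilon H\le Cp$, A1(iv) gives

$$\frac JNE[U^2;|U|>\varepsilon H]\le\frac{CJ}NE\nu(\nu-1)\le Cph^d=\frac{CpH^2}n\le\frac{Cp^3}{\varepsilon^2n}\to0.\qquad\square$$

Call $S$ a *score* of a convex function on $\mathbb R^{d+1}$ if $-S(\theta)$ is a subgradient at every $\theta$.

**Lemma 3.2.** *There are $c>0$ and a set $\mathcal V$ of $2d+2$ vectors, depending only on $A$, with the following property. If a convex function has score $S$ and minimizer $\widehat\theta$, then for all $\theta_0$ and $r>0$,*

$$\max_{v\in\mathcal V}\|S(\theta_0+rv)+rAv\|\le cr\quad\Longrightarrow\quad\|\widehat\theta-\theta_0\|_\infty\le r.$$

**Proof.** Let $\mathcal V$ consist of the vectors $v=2cA^{-1}e$, where $e$ is a signed coordinate vector and $c$ is so small that always $\|v\|_\infty\le1/3$. Put $\Delta=\widehat\theta-\theta_0$ and choose $e$ with $e'\Delta=\|\Delta\|_\infty$. The corresponding $S=S(\theta_0+rv)$ obeys $\|S+2cre\|\le cr$. Convexity gives

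$$0\le S'(\Delta-rv)\le-cr\|\Delta\|_\infty+cr^2.\qquad\square$$

We turn to the pilot. Let

$$B_n=\tfrac12h_0^2f_0A^{-1}\int u'\ddot q(x)u\;\bar uK(u)\,du,$$

and let $b_n=O(h_0^2)$ be its first coordinate. For $z\in W$, define $R(z)$ by

$$q^+(z)=q(z)+b_n+R(z).$$

The bias $b_n$ does not depend on $z$. The next lemma is the main step. It says that Chebyshev's bound for $R$ at a fixed point remains valid, on average, at the sample points.

**Lemma 3.3.** *Assume* A1–A3. *There are constants $r_0,C_0,C>0$ and events $\Omega_n$ with $P(\Omega_n)\to1$ such that, for $C_0/k\le r\le r_0$:*

(i) $P(|R(x)|>r)\le C(kr)^{-2}$;

(ii) *if* A4 *also holds, then for every Borel set $D\subset W\times\mathbb R$,*

$$E\big[1_{\Omega_n}\#\{t\le n:\xi_t\in D,\ |R(X_t)|>r\}\big]\le\frac{CnP(\xi_1\in D)}{(kr)^2}+Ck^{-1/6}.$$

**Proof.** *Step 1: a fixed point.* For $z\in W$ and $u=(X-z)/h_0$, put

$$\ell_{z,\theta}(X)=q(z)+\dot q(z)'(X-z)+(B_n+\theta)'\bar u,\qquad g_{z,\theta}(X,Y)=\psi\big(Y-\ell_{z,\theta}(X)\big)\bar uK(u).$$

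In the parameter $\theta$, criterion (2.1) divided by $N_0$ has score $N_0^{-1}\sum_tg_{z,\theta}(\xi_t)$. The first coordinate of its minimizer is $R(z)$.

On the support of $K$, Taylor's formula gives

$$q(X)-\ell_{z,\theta}(X)=\tfrac12h_0^2u'\ddot q(x)u-(B_n+\theta)'\bar u+O(h_0^3).$$

For $y$ between $q(X)$ and $\ell_{z,\theta}(X)$, we have $f(y|X)f_X(X)=f_0+O(h_0+\|\theta\|)$. Integrating and using the definition of $B_n$, we obtain

$$h_0^{-d}Eg_{z,\theta}(\xi_1)=-A\theta+O\big\{(h_0+\|\theta\|)(h_0^2+\|\theta\|)\big\}.$$

For $\theta=rv$ with $v\in\mathcal V$ and $1/k\le r\le r_0$, the remainder is at most $Cr(kh_0^3+h_0+r_0)$. This is below $cr/4$ if $r_0$ is small. Write $\bar g=g-Eg(\xi_1)$ and $\lambda=cN_0r/4$. Lemma 3.2 shows that, for every $z\in W$,

$$|R(z)|>r\quad\Longrightarrow\quad\Big\|\sum_{t=1}^n\bar g_{z,rv}(\xi_t)\Big\|>3\lambda\ \text{ for some }v\in\mathcal V.\tag{3.2}$$

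By Lemma 3.1(i), this sum and each of its subsums has second moment at most $CN_0\le C(N_0/k)^2$. Chebyshev's inequality proves (i).

*Step 2: discarding neighbours.* Cut $\{1,\dots,n\}$ into at most $k$ consecutive blocks of length $m=\lceil n/k\rceil$, the last possibly shorter. The number of $X_t\in W_0$ in a block has mean and variance at most $C_1N_0/k$, for some constant $C_1$. Call the block *crowded* if this number exceeds $L=2C_1N_0/k$. Let $\Omega_n$ be the event that no block is crowded. Chebyshev's inequality gives $P(\Omega_n^c)\le Ck^2/N_0\to0$.

Fix a block $I$. On $\Omega_n$, this block and its two neighbours contribute at most $CN_0/k$ to the sum in (3.2), whatever $z$ is. This is at most $\lambda$ if $C_0$ is large. So if $|R(z)|>r$, either the terms before these blocks or the terms after them have a sum of norm greater than $\lambda$.

Fix $v$ and one of these two sides. Denote its sum by $T(z)$, and let $\mathcal G$ be the $\sigma$-field generated by its observations. These lie at least $m$ time steps from $I$. Define

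$$\nu=1(I\text{ is not crowded})\;\#\{t\in I:\xi_t\in D,\ \|T(X_t)\|>\lambda\}.$$

It suffices to prove

$$E\nu\le\frac{CmP(\xi_1\in D)}{(kr)^2}+CLk^{d/2}m^{-2}.\tag{3.3}$$

Indeed, summing over blocks, sides and $v$ then yields (ii), since (3.1) gives

$$kLk^{d/2}m^{-2}\le Ck^{d/2}N_0k^2n^{-2}\le Ck^{d/2}h_0^{2d}\le Ck^{-d/6}.$$

*Step 3: decoupling.* If the observations in $I$ were independent of $\mathcal G$, the second moment bound of Step 1 would give (3.3) without its last term. Since $0\le\nu\le L$, dependence adds at most $L\beta(m)$. This settles case A4(b).

In case A4(a), partition $W$ into $M\le Ck^d$ cells of diameter less than $h_0/k$, and choose $z_j$ in cell $j$. For $z$ in that cell, $\|g_{z,rv}-g_{z_j,rv}\|$ is at most

$$G_j=C1(X\in W_0)\Big\{\frac1k+\omega_{1/k}\Big(\frac{X-z_j}{h_0}\Big)+1\Big(|Y-\ell_{z_j,rv}(X)|\le\frac Ck\Big)\Big\},$$

and $EG_j(\xi_1)\le Ch_0^d/k$. Throughout the cell, therefore,

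$$\|T(z)\|\le T_j:=\|T(z_j)\|+\sum_t\{G_j(\xi_t)+EG_j(\xi_t)\},$$

where the sum runs over the chosen side. The variable $T_j$ is $\mathcal G$-measurable, and $ET_j^2\le C(N_0/k)^2$ by Lemma 3.1(i).

Let $\nu_j$ count the $t\in I$ with $\xi_t\in D$ and $X_t$ in cell $j$, with $\nu_j=0$ if $I$ is crowded. Put $\Delta_j=E(\nu_j|\mathcal G)-E\nu_j$. Then

$$E\nu\le\sum_jE[\nu_j1(T_j>\lambda)]\le\frac{CmP(\xi_1\in D)}{(kr)^2}+E\sum_j|\Delta_j|.$$

For fixed signs $\zeta_j$ we have $|\sum\zeta_j\nu_j|\le L$, so

$$E\Big|\sum\zeta_j\Delta_j\Big|=\mathrm{Cov}\Big(\sum\zeta_j\nu_j,\ \mathrm{sign}\sum\zeta_j\Delta_j\Big)\le4L\alpha(m).$$

Average over the signs. The Cauchy–Schwarz and Khinchin inequalities give $E\sum|\Delta_j|\le4\sqrt{3M}\,L\alpha(m)$, and (3.3) follows. $\square$

**Proof of Theorem 2.1.** Only indices with $X_t\in W$ matter. Put $u_t=(X_t-x)/h$, and write the line in (2.2) as $a_t=q(x)+\theta'\bar u_t/H$. The minimizer $\widehat\theta$ has first coordinate $H(\widehat q(x)-q(x))$, and a score is

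$$S_n(\theta)=H^{-1}\sum_t\psi(Y_t^+-a_t)\bar u_tK(u_t).$$

We claim that, for each fixed $\theta$,

$$S_n(\theta)=V_n-A\theta+o_P(1),\qquad V_n=H^{-1}\sum_t\psi\big(Y_t-q(X_t)\big)\bar u_tK(u_t).\tag{3.4}$$

Let $e_t=Y_t-q(X_t)-\theta'\bar u_t/H$, and call $t$ *changed* if $\psi(Y_t^+-a_t)\ne\psi(e_t)$. The vector $H^{-1}\sum_t\psi(e_t)\bar u_tK(u_t)-V_n$ has mean $-A\theta+o(1)$. Its coordinates have variance $O(1/H)+o(1)$ by Lemma 3.1(i). Thus (3.4) holds if only $o_P(H)$ indices are changed.

We may take $r_0<q(x)/2$. Lemma 3.3(i) gives $R(x)=O_P(1/k)$. Part (ii), with $D=W\times\mathbb R$ and $r=r_0$, shows that with probability tending to one all $|R(X_t)|\le r_0$. We may therefore assume that all the pilot values are positive. Then $Y_t^+-a_t$ has the sign of

$$Y_t-\frac{a_tq^+(X_t)}{q^+(x)}=e_t-(\gamma_t-1)\{q(X_t)-q(x)\}-\gamma_t\{R(X_t)-R(x)\},\tag{3.5}$$

where $\gamma_t=a_t/q^+(x)=1+O_P(h_0^2+1/H)$ uniformly in $t$. As $hh_0^2\le1/k$, the right side differs from $e_t$ by at most $2|R(X_t)|+O_P(1/k+h/H)$.

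Choose $\eta=\eta_n$ with $H\eta\to0$ and $\eta/(1/k+h/H)\to\infty$. With probability tending to one, every changed index satisfies $|e_t|\le2|R(X_t)|+\eta$. Hence either $|e_t|\le3\eta$, or

$$|e_t|\le5r\ \text{ and }\ |R(X_t)|>r\quad\text{for some }r\in\{\eta,2\eta,4\eta,\dots\}\cap(0,r_0].$$

There are $O(\log k)$ such values of $r$, and $P(X_t\in W,|e_t|\le5r)\le Ch^dr$. By Lemma 3.3(ii), the expected number of indices of either kind, on $\Omega_n$, is at most

$$CN\eta+C\sum_r\Big(\frac N{k^2r}+k^{-1/6}\Big)\le CN\eta+o(1)=o(H).$$

This proves (3.4).

By Lemma 3.1(i), $V_n=O_P(1)$. Given $r>0$, there is thus a fixed finite set which, with probability at least $1-r$, contains a point $\theta_0$ with $\|V_n-A\theta_0\|\le cr/2$. Apply (3.4) at the finitely many possible points $\theta_0+rv$, and then Lemma 3.2. We get $\|\widehat\theta-A^{-1}V_n\|\le Cr$ with probability at least $1-r-o(1)$. Since $r$ is arbitrary,

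$$H\big(\widehat q(x)-q(x)\big)=\frac1{f_0H}\sum_{t=1}^n\psi\big(Y_t-q(X_t)\big)K(u_t)+o_P(1).$$

Lemma 3.1(ii), with $\sigma^2=\tau(1-\tau)f_X(x)\int K^2$, completes the proof. $\square$

**Remark 2.** For responses of either sign, SU add a number $C_n$ that makes them all positive and subtract it afterwards. The proof covers this, even for data-dependent $C_n$. Identity (3.5) holds for the shifted data with $\gamma_t=(a_t+C_n)/(q^+(x)+C_n)$. Moreover, $q(x)+C_n\ge q(x)-\min_tY_t$, which exceeds a fixed positive constant with probability tending to one.

### 3.2. The counterexample

We arrange that, seen from a sample point near $0$, part of the kernel gives weight only to positive errors. The next lemma supplies the required dependence with very small strong mixing coefficients. Let $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 3.4.** *Given $n\ge1$ and $\varepsilon>0$, there are a Borel function $s:\mathbb T\to\{-1,0,1\}$ with integral zero and a strictly stationary process $(\zeta_t,\Phi_t,\Gamma_t)$ in $\{\pm1\}\times\mathbb T^2$ such that:*

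(i) *the pairs $(\zeta_t,\Phi_t)$ are independent and uniform, and each $\Gamma_t$ is uniform;*

(ii) *for $t\ne i$, both $(\Phi_t,\Gamma_i)$ and $(\Gamma_t,\Gamma_i)$ have densities bounded by $11$;*

(iii) *with probability at least $1-\varepsilon$, $s(\Phi_t-\Gamma_i)=\zeta_t$ for all $1\le t,i\le n$;*

(iv) *$\alpha(1)\le\varepsilon$, and $\alpha(j)=0$ for $j>6n$.*

**Proof.** Let $\chi$ be the Legendre symbol modulo an odd prime $p$, and put $s(u)=\chi(\lfloor pu\rfloor)$. In this proof $n$ is fixed, $C$ may depend on $n$, and limits are taken as $p\to\infty$. Call two points of $\mathbb T$ *close* if their distance is less than $1/p$.

We use the classical identity $\sum_{a\bmod p}\chi(a)\chi(a+j)=-1$ for $j\not\equiv0$. It shows that $\varrho(v)=\int s(u)s(u+v)\,du$ equals $-1/p$ unless $v$ is close to $0$. Hence $\int|\varrho|\le3/p$. For real functions $\phi_1,\phi_2$ bounded by one, the Cauchy–Schwarz inequality gives

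$$\Big|\iint\phi_1(a)\phi_2(b)s(a-b)\,da\,db\Big|^2\le\iint\phi_2(b)\phi_2(b')\varrho(b-b')\,db\,db'\le\frac3p.\tag{3.6}$$

Take independent uniform pairs $(\zeta_t,\Phi_t)$ and define

$$w_i(b)=\prod_{|t-i|\le n}\{1+\zeta_ts(\Phi_t-b)\},\qquad Z_i=\int w_i(b)\,db.$$

Then $Ew_i(b)=1$. Also $Ew_i(b)w_j(b')$ is a power of $1+\varrho(b-b')$, so it is at most $1$ unless $|i-j|\le2n$ and $b,b'$ are close. In particular $E(Z_i-1)^2\le C/p$.

Given all the pairs, draw variables $\widetilde\Gamma_i$ independently, with density $\pi_i=w_i/Z_i$ if $Z_i\ge1/2$ and $\pi_i=1$ otherwise. Note that $\pi_i\le1+2w_i\le C$. If $\widetilde\Gamma_i$ is close to some $\widetilde\Gamma_j$ with $0<|i-j|\le2n$, let $\Gamma_i$ be a fresh uniform variable. Otherwise put $\Gamma_i=\widetilde\Gamma_i$. Any given pair is close with probability at most $C/p$.

The law of the process is invariant under a common rotation of all $\Phi_t$ and $\Gamma_t$, which gives (i).

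For (ii), the case in which neither $\Gamma_t$ nor $\Gamma_i$ is redrawn contributes at most $E\{1+2w_t(b)\}\{1+2w_i(b')\}\le9$ to their density. Each of the two possible redraws adds at most $1$. Similarly, $(\Phi_t,\Gamma_i)$ has density at most $3+1$, because $E\{w_i(b)|\Phi_t\}=1$.

With probability $1-o(1)$, we have $w_i(\Gamma_i)>0$ and $s(\Phi_t-\Gamma_i)\ne0$ for all $1\le t,i\le n$. This gives (iii).

Each $\Gamma_i$ is a function of independent inputs within time $3n$ of $i$, so $\alpha(j)=0$ for $j>6n$. To bound $\alpha(1)$, cut time between $0$ and $1$. Outside an event of probability $o(1)$, no redraw is caused by a pair straddling the cut. It thus suffices to consider events $F_-$ and $F_+$ determined by the $(\zeta_t,\Phi_t,\widetilde\Gamma_t)$ and the fresh variables on the left and right of the cut, respectively.

Let $Q$ be the law obtained by drawing the $\widetilde\Gamma_i$ with $-n<i\le n$ uniformly and independently instead. Under $Q$ the two sides are independent. Since $dP/dQ=\prod_{-n<i\le n}\pi_i(\widetilde\Gamma_i)$ and $Z_i\to1$ in probability,

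$$P(F_-\cap F_+)=E_Q\Big[1_{F_-}1_{F_+}\prod_{-n<i\le n}w_i(\widetilde\Gamma_i)\Big]+o(1),$$

uniformly in the events. Multiply out those factors $1+\zeta_ts(\Phi_t-\widetilde\Gamma_i)$ for which $t$ and $i$ lie on opposite sides. In a term containing such an $s(\Phi_t-\widetilde\Gamma_i)$, condition on all independent inputs except $\Phi_t$ and $\widetilde\Gamma_i$. Every other factor is bounded and depends on at most one of these two variables, so the term is $o(1)$ by (3.6).

The one remaining term factorizes. Thus $P(F_-\cap F_+)=\mu_-(F_-)\mu_+(F_+)+o(1)$ uniformly, for measures $\mu_\pm$ of mass at most $C$. Applying this also with one or both events equal to the whole space gives $P(F_-\cap F_+)-P(F_-)P(F_+)=o(1)$. A large $p$ now yields (iv). $\square$

**Proof of Theorem 2.2.** *Construction.* For $l\ge1$, put $m_l=2^{3^l}$ and $n_l=m_l^4$. Take functions $s_l$ and mutually independent processes $(\zeta_t^l,\Phi_t^l,\Gamma_t^l)$ from Lemma 3.4, with $n=n_l$ and $\varepsilon=n_l^{-4}$. Let $J_l=[1+2^{-l},1+2^{1-l})$ and define

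$$K(u)=\tfrac12\{1+s_l(m_l|u|)\}\quad\text{for }|u|\in J_l,\ l\ge1,$$

with $K=0$ elsewhere. Each $J_l$ consists of whole periods of $s_l(m_l\,\cdot)$, so A2 holds. The stated bandwidths satisfy A3.

The sets

$$\mathcal L_l=m_l^{-1}J_l,\qquad\mathcal W_l=m_l^{-2}\big([-2,-1)\cup[1,2)\big),\qquad l\ge1,$$

are disjoint subsets of $[-1/2,1/2]$. Both $\mathcal L_l$ and $\mathcal W_l$ are unions of intervals $m_l^{-2}[j,j+1)$ with integer $j$.

Take further independent variables $U_t$, uniform on $[-1/2,1/2]$, and $\epsilon_t$, with density $(1-|y|)_+$. Set $(X_t,Y_t)=(U_t,2+\epsilon_t)$ after making two modifications.

- If $U_t\in\mathcal L_l$, replace the fractional part of $m_l^2U_t$ by $\Phi_t^l$ and the sign of $\epsilon_t$ by $\zeta_t^l$.
- If $U_t\in\mathcal W_l$, replace the fractional part of $m_l^2U_t$ by $\Gamma_t^l$.

These preserve the law of a single observation, so $q\equiv2$ and $f_0=1$. The pairs $(X_t,X_i)$, $t\ne i$, have densities at most $11$. For a countable family of independent processes, the joint strong mixing coefficient is at most the sum of the individual ones (Bradley (2005, Section 5)). Hence

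$$\alpha(j)\le\sum_{l:\,6n_l\ge j}n_l^{-4}\le Cj^{-4},$$

and A1 holds with $\delta=2$ and $a=3/4$.

*The pilot.* Let $n=n_l$ with $l\to\infty$, and put $\sigma=2^{-l}$. Then $h_0=m_l^{-1}$, $h=m_l^{-2}$ and $H=m_l$. For $X_i\in\mathcal W_l$ and $u_{ti}=(X_t-X_i)/h_0$, the rescaled pilot criterion at $X_i$ has score

$$S_i(\theta)=\frac1{\sigma N_0}\sum_t\psi(Y_t-2-\sigma\theta'\bar u_{ti})\bar u_{ti}K(u_{ti}).$$

Fix $\theta$. For large $l$, the only modified observations that can have nonzero weight are those in $\mathcal L_l$.

Given $U_i$ and the auxiliary processes, the contribution of the unmodified observations is a sum of independent terms. It has mean $-A\theta+O(\sigma)$ and variance $O(\sigma^{-2}N_0^{-1})$. The expected number of $X_i\in\mathcal W_l$ is $2N$, and $N/(\sigma^2N_0)\to0$. By Chebyshev's inequality and a union bound, this contribution is $-A\theta+o_P(1)$ uniformly in $i$.

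The number of observations in $\mathcal L_l$ with $\zeta_t^l=1$ is binomial, and equals $\sigma N_0\{1/2+o_P(1)\}$. Discard the $o_P(\sigma N_0)$ observations in $\mathcal L_l$ that lie within $2h$ of an endpoint or have $|Y_t-2|\le2\sigma\|\theta\|$. On the event in Lemma 3.4(iii), all the others satisfy, for every $i$,

$$K(u_{ti})=\tfrac12(1+\zeta_t^l),\qquad\psi(Y_t-2-\sigma\theta'\bar u_{ti})=\tfrac12\zeta_t^l,\qquad\bar u_{ti}=(1,1)'+O(\sigma).$$

Consequently $S_i(\theta)=(1/4,1/4)'-A\theta+o_P(1)$. Lemma 3.2 gives

$$q^+(X_i)=2+\sigma/4+o_P(\sigma)\quad\text{uniformly over }X_i\in\mathcal W_l.$$

At the nonrandom point $0$, however, Lemma 3.3(i) gives $q^+(0)=2+o_P(\sigma)$.

*The second stage.* Every observation with $K(u_t)>0$, where $u_t=X_t/h$, lies in $\mathcal W_l$. For these observations $Y_t^+-2-\sigma\theta'\bar u_t$ has the sign of

$$Y_t-2-\sigma/4-\sigma\theta'\bar u_t+o_P(\sigma),$$

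uniformly in $t$. By Markov's inequality, deleting the remainder changes $o_P(\sigma N)$ signs. Since $\sigma^2N\to\infty$, Lemma 3.1(i) now gives

$$\frac1{\sigma N}\sum_t\psi(Y_t^+-2-\sigma\theta'\bar u_t)\bar u_tK(u_t)=-A\{\theta+(1/4,0)'\}+o_P(1).$$

By Lemma 3.2, $\widehat q(0)-2=-\sigma/4+o_P(\sigma)$. The theorem follows because $H\sigma\to\infty$. $\square$
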